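# Stochastic Gradient MCMC with Adaptively Stale Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Asynchronous stochastic gradient MCMC uses gradients evaluated at outdated parameters. For step size $h$ and staleness at most $\tau$, Chen et al. (2016) bound the resulting bias by $O(\tau h)$. We determine the best guarantee that bounded staleness gives for Langevin dynamics when the delays may depend on the past of the chain. For every smooth strongly log-concave target and every smooth nonconstant test function, the worst-case bias has order $\sqrt{\tau h}$, and we find its leading constant. The best MSE after $L$ iterations is then $(\tau/L)^{1/2}$ rather than $(\tau/L)^{2/3}$. This loss does not grow with the dimension $d$. For Hessians between $\alpha$ and $\beta$, the worst-case Wasserstein bias with exact gradients has order $(\sqrt{\beta\tau h}+\beta\tau h\sqrt d)/\sqrt\alpha$, with matching bounds in all five parameters for small $\tau h$. In a system with one server and $W$ workers, the square-root term arises only from discarding late gradients, and has order $\min(W,\tau)\sqrt{h/\tau}$.

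## 1 Introduction

Bayesian inference on large datasets often relies on stochastic gradient MCMC (SG-MCMC), which simulates a diffusion using minibatch gradients. Its basic form is stochastic gradient Langevin dynamics (SGLD) [2]. When the gradients are computed asynchronously on several machines, each one arrives after the parameter has moved, and is said to be *stale*.

Chen, Ding, Li, Zhang and Carin [1] analyzed this setting. The only condition they state on the delays is that none exceeds $\tau$, and their update rule enforces this by skipping older gradients. The condition allows delays that are correlated with the trajectory. Such correlation is possible whenever running times depend on the parameters being processed, or a scheduler looks at the iterates.

In this paper we find how strong a guarantee follows from bounded staleness alone. We first compute the worst-case bias for each target, which shows that the rates in [1] require a further restriction on the delays. We then prove a non-asymptotic Wasserstein bound that needs only Lipschitz gradients and strong convexity, and construct examples attaining both of its staleness terms. Finally we show that the loss occurs in the distributed system of [1], already with two workers.

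**Related Work.** Kungurtsev et al. [3] prove convergence of delayed SGLD on log-concave targets. Treating a stale gradient as an inexact one, as in [4], leads to a bias bound of order $\sqrt{\tau hd}$. We improve this to the optimal $\sqrt{\tau h}+\tau h\sqrt d$. For fresh exact gradients, the order $h\sqrt d$ without third derivatives is due to Pedrotti and Whalley [5]. Paulin and Whalley [6] obtain a $\sqrt h$ lower bound from a different source, rare spikes in the gradient noise. In optimization, adaptive schedulers and data-dependent delays are studied in [7, 8], the fact that each gradient is used once is exploited in [9], and discarding old gradients is part of the optimal methods in [10]. Bias caused by asynchrony in Gibbs sampling is studied in [11]. Our proofs use the Poisson equation method [12], the forward–backward martingale decomposition of Lyons and Zheng [13], and Kac's formula for the maximum of a random walk [14].

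## 2 Stochastic Gradient MCMC

The target is $\rho\propto e^{-U}$ on $\mathbb R^d$. It is the reversible law of
$$dX_t=-\nabla U(X_t)\,dt+\sqrt2\,dB_t,\tag{1}$$
whose generator is $\mathcal L=\Delta-\nabla U\cdot\nabla$. From a fixed $\theta_0$, SGLD with staleness bound $\tau\ge1$ iterates
$$\theta_{l+1}=\theta_l-h\big(\nabla U(\theta_{l-\tau_l})+\xi_l\big)+\sqrt{2h}\,\zeta_l,\qquad 0\le\tau_l\le\min(l,\tau).\tag{2}$$
Here $\xi_l$ is the minibatch error. Let $\mathcal F_l$ contain everything that precedes the draw of $(\xi_l,\zeta_l)$. The noise $\zeta_l\sim\mathcal N(0,I)$ is independent of $(\mathcal F_l,\xi_l)$.

The average $\bar\phi=\int\phi\,d\rho$ is estimated by $\hat\phi_L=\frac1L\sum_{l<L}\phi(\theta_l)$. With $T=Lh$, the bounds stated in Theorems 2 and 3 of [1] read
$$|\mathbb E\hat\phi_L-\bar\phi|=O\Big(\frac1T+\tau h\Big),\qquad \mathbb E(\hat\phi_L-\bar\phi)^2=O\Big(\frac1T+\tau^2h^2\Big).\tag{3}$$

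## 3 Stochastic Gradient MCMC with Adaptive Staleness

### 3.1 Adaptive schedules

A schedule $(\tau_l)$ is *adaptive* if each $\tau_l$ is $\mathcal F_l$-measurable. It may use the past iterates and independent randomness, but not future noise or the minibatch about to be used. Deterministic schedules are a special case.

The proof of (3) bounds the mean length of one step by $O(h)$ [1, Lemma 8]. For SGLD that length has order $\sqrt h$, so (3) needs a cancellation. Appendix B shows that the cancellation does occur for deterministic schedules. An adaptive schedule can prevent it.

### 3.2 Convergence analysis

**Assumption 1.** $U\in C^2$ and $0\prec\alpha I\preceq\nabla^2U\preceq\beta I$. Also $\mathbb E[\xi_l\mid\mathcal F_l]=0$ and $\mathbb E|\xi_l|^2\le\sigma^2$.

**Assumption 2.** $U$ and $\phi$ are smooth, and $\phi$ is nonconstant. Each derivative of $U$ of order at least two, and each derivative of $\phi$ of order at least one, is bounded. The moments $\mathbb E|\xi_l|^4$ are uniformly bounded.

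Throughout, $c$ and $C$ are positive absolute constants. The thresholds $r_0,T_0$ and the constants in $O(\cdot)$ and $\asymp$ may depend on $U,\phi,\theta_0$ and the noise bounds. They do not depend on $L,h,\tau$, the number of workers or the schedule.

**Bias and MSE.** Let $\psi$ solve the Poisson equation $-\mathcal L\psi=\phi-\bar\phi$, and define
$$v=\nabla^2U\,\nabla\psi,\qquad M(\phi)=\int|v|\,d\rho,\qquad \gamma_\tau=\sum_{k=1}^\tau\frac1{\sqrt{\pi k}}.$$
The Hessian is invertible, so $M(\phi)>0$. Also $\sqrt{\tau/\pi}\le\gamma_\tau\le2\sqrt{\tau/\pi}$.

**Theorem 1.** *Under Assumptions 1 and 2, for $\tau h\le r_0$ and $T\ge T_0$,*
$$\sup_{\text{adaptive schedules}}|\mathbb E\hat\phi_L-\bar\phi|=\gamma_\tau M(\phi)\sqrt h+O\Big(\frac1T+\tau h\Big).$$
*The leading term is attained by taking $\tau_l=0$ for $l<\tau$, and afterwards*
$$\tau_l\in\arg\max_{0\le k\le\tau}\ v(\theta_{l-\tau})\cdot(\theta_l-\theta_{l-k}).\tag{4}$$

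**Theorem 2.** *Under the same conditions,*
$$\sup_{\text{adaptive schedules}}\mathbb E(\hat\phi_L-\bar\phi)^2\asymp\frac1T+\tau h.$$

For large $L/\tau$, the best step size in this range is $h\asymp(\tau L)^{-1/2}$. It gives an MSE of order $(\tau/L)^{1/2}$, whereas (3) would give $(\tau/L)^{2/3}$. The gap is present for every admissible target and test function, even with $\tau=1$ and exact gradients.

### 3.3 Extension to high dimensions

The error in a stale gradient can have norm of order $\beta\sqrt{\tau hd}$, so one might expect the new term to grow like $\sqrt d$. It does not. Write $\mathcal W_2(\theta_l,\rho)$ for the 2-Wasserstein distance between the law of $\theta_l$ and $\rho$.

**Theorem 3.** *Under Assumption 1 alone, if $\beta\tau h\le1/200$, then for every adaptive schedule and every $l$,*
$$\mathcal W_2(\theta_l,\rho)\le Ce^{-c\alpha lh}\,\mathcal W_2(\theta_0,\rho)+\frac C{\sqrt\alpha}\Big(\sqrt{\beta\tau h}+\beta\tau h\sqrt d+\sigma\sqrt h\Big).$$
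*For deterministic schedules the term $\sqrt{\beta\tau h}$ can be omitted.*

**Theorem 4.** *Let $\beta\ge4\alpha$. There is $r_0=r_0(\alpha,\beta)>0$ such that, for all $d\ge2$ and $\tau h\le r_0$, each of the following holds for some target satisfying Assumption 1, with exact gradients.*

*(a) For an adaptive schedule, $\limsup_l\mathcal W_2(\theta_l,\rho)\ge c\sqrt{\beta\tau h/\alpha}$.*

*(b) For the schedule $\tau_l=\min(l,\tau)$, $\limsup_l\mathcal W_2(\theta_l,\rho)\ge c\,\beta\tau h\sqrt{d/\alpha}$.*

Thus both versions of Theorem 3 have the optimal bias when $\sigma=0$. Up to a logarithm, the accuracy $\sqrt\alpha\,\mathcal W_2\le\varepsilon$ is then reached in
$$C\,\tau\,\frac\beta\alpha\Big(\frac{\sqrt d}\varepsilon+\frac1{\varepsilon^2}\Big)$$
iterations. Adaptivity changes this count by more than a constant factor only when $\varepsilon\ll d^{-1/2}$.

## 4 Applications to Distributed SG-MCMC Systems

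Rule (4) may reuse one iterate many times, so we now restrict the schedule to the single-server architecture of [1]. Each of $W\ge2$ workers holds one iterate, initially $\theta_0$. The counter $l$ counts applied updates. An adaptive scheduler chooses which worker reports next. Suppose that worker holds $\theta_j$.

- If $l-j\le\tau$, the server applies (2) with $\tau_l=l-j$ and sends the worker $\theta_{l+1}$.
- Otherwise the server discards the gradient and sends the worker $\theta_l$.

**Theorem 5.** *Assume the conditions of Theorem 1.*

*(a) If no worker ever holds an iterate of age greater than $\tau$, then (3) holds, however the order of reports depends on the past.*

*(b) Let $b=M(\phi)\min(W,\tau)\sqrt{h/\tau}$. Over all adaptive schedulers,*
$$cb-O\Big(\frac1T+\tau h\Big)\le\sup|\mathbb E\hat\phi_L-\bar\phi|\le Cb+O\Big(\frac1T+\tau h\Big).$$

Reordering gradients therefore preserves the rates of [1], while discarding them can lose half an order in $h$. For fixed $W$, the leading term is largest at $\tau\approx W$, the regime that [1] reports as typical. Beyond that point it decreases as the threshold is relaxed.

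## 5 Examples

**A Gaussian target.** For $U(\theta)=\theta^2/2$ and $\phi(\theta)=\theta$ we have $v\equiv1$. Rule (4) evaluates the gradient at the smallest of the last $\tau+1$ iterates. For $\tau=1$ the long-run bias is $\sqrt{h/\pi}+O(h)$. From $\theta_0=0$, every deterministic schedule has bias zero.

**Coordinatewise delays.** If each coordinate of a standard Gaussian could be given its own delay, the same rule would move the mean by order $\sqrt{\tau hd}$. Theorem 3 therefore depends on each worker reading a whole iterate.

## 6 Conclusion

Bounded staleness alone guarantees a bias of order $\sqrt{\tau h}$ for SGLD, and no better. The extra term is independent of the dimension. It disappears for deterministic schedules, and for a single server to which no gradient arrives late. The results concern first-order Langevin dynamics on strongly log-concave targets, and we make no claim about samplers with momentum.

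## References

[1] C. Chen, N. Ding, C. Li, Y. Zhang, L. Carin. Stochastic gradient MCMC with stale gradients. *NIPS*, 2016.

[2] M. Welling, Y. W. Teh. Bayesian learning via stochastic gradient Langevin dynamics. *ICML*, 2011.

[3] V. Kungurtsev, B. Chatterjee, D. Alistarh. Stochastic gradient Langevin with delayed gradients. arXiv:2006.07362.

[4] A. Dalalyan, A. Karagulyan. User-friendly guarantees for the Langevin Monte Carlo with inaccurate gradient. *Stochastic Process. Appl.*, 2019.

[5] F. Pedrotti, P. A. Whalley. Wasserstein mixing time of the unadjusted Langevin algorithm. Preprint, 2026.

[6] D. Paulin, P. A. Whalley. Theoretical guarantees for stochastic gradient Langevin dynamics. arXiv:2610.01651.

[7] D. Alistarh, C. De Sa, N. Konstantinov. The convergence of stochastic gradient descent in asynchronous shared memory. *PODC*, 2018.

[8] T. Dahan, R. Reshef, S. Goldstein, K. Y. Levy. Bringing order to asynchronous SGD: towards optimality under data-dependent delays with momentum. arXiv:2605.02043.

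[9] K. Mishchenko, F. Bach, M. Even, B. Woodworth. Asynchronous SGD beats minibatch SGD under arbitrary delays. arXiv:2206.07638.

[10] A. Maranjyan. First provably optimal asynchronous SGD for homogeneous and heterogeneous data. arXiv:2601.02523.

[11] C. De Sa, K. Olukotun, C. Ré. Ensuring rapid mixing and low bias for asynchronous Gibbs sampling. *ICML*, 2016.

[12] J. Mattingly, A. Stuart, M. Tretyakov. Convergence of numerical time-averaging and stationary measures via Poisson equations. *SIAM J. Numer. Anal.*, 2010.

[13] T. Lyons, W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque* 157–158, 1988.

[14] M. Kac. Toeplitz matrices, translation kernels and a related problem in probability theory. *Duke Math. J.*, 1954.

---

# Supplementary Material

The proof of Theorem 3 in Appendix D is independent of the other appendices, which use its conclusion.

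## A Notation and preliminary estimates

Write $\|\cdot\|_p$ for the $L^p$ norm and $O_2(x)$ for a random variable with $L^2$ norm $O(x)$. Outside Appendix D, Assumptions 1 and 2 hold, $\tau h$ is small and $T$ is large.

We take $\psi(x)=\int_0^\infty(\mathbb E_x\phi(X_t)-\bar\phi)\,dt$. The derivative of $X_t$ in its starting point has norm at most $e^{-\alpha t}$. By induction and variation of constants, each higher derivative is $O(e^{-\alpha t})$. Hence each derivative of $\psi$ of positive order is bounded, and $v$ is bounded and Lipschitz.

By Theorem 3, each fixed Lipschitz function $F$ satisfies
$$\mathbb EF(\theta_l)=\int F\,d\rho+O\big(e^{-c\alpha lh}+\sqrt{\tau h}\big).\tag{5}$$
Averaged over $l<L$, or over multiples of a spacing $O(\tau)$, the error is $O(1/T+\sqrt{\tau h})$.

Define the martingale $N_l=\sqrt{2h}\sum_{i<l}v(\theta_i)\cdot\zeta_i$.

**Lemma 6.** *We have $\sup_l\|\theta_l\|_4=O(1)$. For fixed $j$ and $j\le k\le l\le j+4\tau$, consider*
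$$\nabla\psi(\theta_l)\cdot\big(\nabla U(\theta_l)-\nabla U(\theta_k)\big),\quad v(\theta_j)\cdot(\theta_l-\theta_k),\quad \sqrt{2h}\,v(\theta_j)\cdot\sum_{i=k}^{l-1}\zeta_i,\quad N_l-N_k.$$
*The maximum over $k,l$ of the absolute difference between any two of these is $O_2(\tau h)$.*

*Proof.* Put the minimizer of $U$ at $0$. Suppose $\|\theta_k\|_4\le K$ for all $k\le l$, where $K\ge1$. By (2) and Doob's inequality, $\|\theta_l-\theta_{l-\tau_l}\|_4=O(K\sqrt{\tau h})$. So $x=\theta_l-h\nabla U(\theta_{l-\tau_l})$ satisfies
$$\|x\|_4\le\big(1-\alpha h+O(h\sqrt{\tau h})\big)K\le(1-\alpha h/2)K.$$
The remainder $y=\theta_{l+1}-x$ is centered given $\mathcal F_l$. Expanding the fourth power gives
$$\mathbb E|x+y|^4\le\mathbb E\big(|x|^4+8|x|^2|y|^2+3|y|^4\big)\le\big(\|x\|_4^2+4\|y\|_4^2\big)^2.$$
Since $\|y\|_4^2=O(h)$, a large enough fixed $K$ is preserved.

It follows that $D=\max_{j\le k\le j+4\tau}|\theta_k-\theta_j|$ has $\|D\|_4=O(\sqrt{\tau h})$. The first two expressions differ by $O(D^2)$, by Taylor's formula. The second and third differ by at most $4\tau$ drift terms, each $O_2(h)$. The last two differ by an increment of the martingale $\sqrt{2h}\sum_{i\ge j}(v(\theta_i)-v(\theta_j))\cdot\zeta_i$. Its variance over the window is $O(\tau^2h^2)$, and Doob's inequality applies. ∎

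**Lemma 7.** *For every adaptive schedule,*
$$\hat\phi_L-\bar\phi=\frac1L\sum_{l<L}(N_l-N_{l-\tau_l})+\Xi+O_2\Big(\frac1T+\tau h\Big),\tag{6}$$
*where $\mathbb E\,\Xi=0$ and $\mathbb E\,\Xi^2\asymp1/T$.*

*Proof.* Taylor expansion, first in $\zeta_l$ and then in the drift, gives
$$\mathbb E[\psi(\theta_{l+1})\mid\mathcal F_l]-\psi(\theta_l)=h\mathcal L\psi(\theta_l)+h\nabla\psi(\theta_l)\cdot\big(\nabla U(\theta_l)-\nabla U(\theta_{l-\tau_l})\big)+O_2(h^2).\tag{7}$$
Let $\Xi=\frac1T\sum_{l<L}\big(\psi(\theta_{l+1})-\mathbb E[\psi(\theta_{l+1})\mid\mathcal F_l]\big)$. Summing (7), dividing by $T$ and applying Lemma 6 gives (6).

The summands of $T\Xi$ are orthogonal and equal $\sqrt{2h}\,\nabla\psi(\theta_l)\cdot\zeta_l+O_2(h)$. By (5),
$$T\,\mathbb E\,\Xi^2=2\int|\nabla\psi|^2d\rho+O\big(1/T+\sqrt{\tau h}\big).$$
The integral is positive because $\phi$ is nonconstant. ∎

## B Proof of Theorem 1

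For a standard Gaussian random walk with $S_0=0$, Kac's formula [14] states
$$\mathbb E\max_{0\le k\le\tau}S_k=\sum_{k=1}^\tau\frac{\mathbb ES_k^+}k=\frac{\gamma_\tau}{\sqrt2}.$$
Fix $l\ge\tau$ and put $j=l-\tau$. Given $\mathcal F_j$, the sums $v(\theta_j)\cdot(\zeta_{l-1}+\dots+\zeta_{l-k})$, for $0\le k\le\tau$, are distributed as $|v(\theta_j)|$ times such a walk. Lemma 6 and symmetry give
$$|\mathbb E(N_l-N_{l-\tau_l})|\le\gamma_\tau\sqrt h\,\mathbb E|v(\theta_j)|+O(\tau h).$$
By the same lemma, rule (4) attains the maximum up to $O_2(\tau h)$. For that rule,
$$\mathbb E(N_l-N_{l-\tau_l})=\gamma_\tau\sqrt h\,\mathbb E|v(\theta_j)|+O(\tau h).$$
Take expectations in (6) and apply (5) with $F=|v|$. The first $\tau$ steps contribute $O(\tau\sqrt{\tau h}/L)=O(1/T)$. ∎

For a deterministic schedule, the sum in (6) equals $\sum_ib_i(N_{i+1}-N_i)$ with deterministic $0\le b_i\le\tau$. After division by $L$ it is centered and $O_2(\tau h/\sqrt T)$. This proves (3) for such schedules.

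## C Proof of Theorem 2

Each $N_l-N_{l-\tau_l}$ is $O_2(\sqrt{\tau h})$ by Doob's inequality, so (6) gives the upper bound.

Let $e$ be the supremum of the root MSE. Theorem 1 gives $e\ge\gamma_\tau M(\phi)\sqrt h-O(1/T+\tau h)$. The schedule $\tau_l\equiv0$ in (6) gives $e\ge\|\Xi\|_2-O(1/T+\tau h)$. Add these two inequalities. For small $r_0$ and large $T_0$, the main terms, of order $\sqrt{\tau h}+T^{-1/2}$, absorb the errors. ∎

## D Proof of Theorem 3

The first lemma controls all delay sequences at once, at the cost of a constant factor per window of length $r$.

**Lemma 8.** *Let $Y$ be a stationary diffusion of the form (1), for any potential as in Assumption 1. Let $f\in C^1$ have bounded gradient. Let $I=[t_1,t_2]$ and $I'=[t_1-r,t_2]$, where $|I|\le1$ and $0<r\le1$. Define $J(f)$ and $m$ in either of two ways:*

*(i) $J(f)=\int_I\max_{t-r\le s\le t}|f(Y_t)-f(Y_s)|\,dt$ and $m=\lceil2/r\rceil$;*

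*(ii) $J(f)=\int_I\big(f(Y_t)-f(Y_{s(t)})\big)dt$ for a deterministic $s(t)\in[t-r,t]$, and $m=0$.*

*Then for every $\lambda>0$,*
$$\mathbb E\exp\Big(\lambda J(f)-32\lambda^2r^2\int_{I'}|\nabla f(Y_t)|^2dt\Big)\le4^m.$$

*Proof.* By reversibility we may apply Itô's formula in both time directions and subtract. This gives the decomposition of [13]:
$$f(Y_t)-f(Y_s)=\tfrac12(A_t-A_s)+\tfrac12(\bar A_t-\bar A_s).$$
Here $A$ is a continuous martingale in forward time and $\bar A$ is one in backward time. Both have quadratic variation $2\int|\nabla f(Y_t)|^2dt$. The identity extends from smooth $f$ to our $f$ by mollification.

Let $J_A$ be $J(f)$ with $f(Y)$ replaced by $A$. By Cauchy–Schwarz it suffices to show
$$\mathbb E\exp\big(\lambda J_A-16\lambda^2r^2\langle A\rangle_{I'}\big)\le4^m,$$
together with the same bound for $\bar A$, whose proof is identical.

In case (ii), $J_A=\int_{I'}b\,dA$ for a deterministic $b$ with $|b|\le r$. The exponential supermartingale gives the claim.

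In case (i), cut $I'$ into at most $m$ windows of length $r$, the last possibly shorter. Let $A_j^*$ be the largest absolute displacement of $A$ from the start of window $j$. Each interval $[t-r,t]$ lies in two consecutive windows, so $J_A\le4r\sum_jA_j^*$.

Put $\mu=4\lambda r$ and restart $A$ from $0$ at the start of window $j$. Each process $\exp(\pm2\mu A-2\mu^2\langle A\rangle)$ is a positive supermartingale. Its supremum exceeds $x$ with conditional probability at most $1/x$, so the square root of the supremum has conditional mean at most $2$. Hence $\exp(\mu A_j^*-\mu^2\langle A\rangle_{\text{window }j})$ has conditional mean at most $4$. Multiplying over the windows proves the claim. ∎

*Proof of Theorem 3.* Rescale so that $\beta=1$. Put $\delta=1/100$ and $r=(\tau+1)h\le\delta$. Use case (i) of Lemma 8 for adaptive schedules and case (ii) for deterministic ones, and set
$$\eta=r^2(d+m)+h\sigma^2.$$

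**Step 1: coupling.** Interpolate the noise by a Brownian motion with $B_{(l+1)h}-B_{lh}=\sqrt h\,\zeta_l$. Let $X$ solve (1) with this $B$ and an independent $X_0\sim\rho$, extended stationarily to negative times.

For $t\in[lh,(l+1)h)$, put $s(t)=(l-\tau_l)h$ and $\xi(t)=\xi_l$. Then $s(t)\in[t-r,t]$. Define $Z$ by $Z_0=\theta_0-X_0$ and
$$\dot Z_t=\nabla U(X_t)-\nabla U(X_{s(t)}+Z_{s(t)})-\xi(t),$$
so that $Z_{lh}=\theta_l-X_{lh}$. Write $\dot Z_t=E_t-G_t-\xi(t)$, where
$$E_t=\nabla U(X_t)-\nabla U(X_{s(t)}),\qquad G_t=\nabla U(X_{s(t)}+Z_{s(t)})-\nabla U(X_{s(t)}).$$
Let $u_n=\mathbb E|Z_{n\delta}|^2$ and $g_n=\mathbb E\int_{n\delta}^{(n+1)\delta}|G_t|^2dt$. Fix $n\ge2$, and put
$$t_0=(n-2)\delta,\qquad z=Z_{t_0},\qquad I=[n\delta,(n+1)\delta].$$

**Step 2: movement of $Z$.** Let $u\in[t_0,t_0+3\delta]$ be any random time in case (i), and any deterministic time in case (ii). Take a $\frac12$-net of the unit sphere with at most $5^d$ points $e$. The functions $f_e=e\cdot\nabla U$ satisfy $|\nabla f_e|\le1$.

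Apply Lemma 8 to $X$, on $[t_0,t_0+3\delta]$ in case (i) and on $[t_0,u]$ in case (ii). Then $|\int_{t_0}^uE_t\,dt|\le2\max_eJ(f_e)$, and Chernoff's bound gives
$$\mathbb P\big(\max_eJ(f_e)>x\big)\le5^d4^me^{-x^2/(256r^2)}.$$
Integrating this tail, and applying Doob's inequality to the minibatch errors, yields
$$\mathbb E\Big|\int_{t_0}^u\big(E_t-\xi(t)\big)dt\Big|^2\le C\eta.\tag{8}$$
Let $R$ be the supremum of $\mathbb E|Z_u-z|^2$ over these times $u$. By Cauchy–Schwarz,
$$R\le6\delta(g_{n-2}+g_{n-1}+g_n)+C\eta.\tag{9}$$

**Step 3: reduction to a scalar function.** Put $H(x)=U(x+z)-U(x)$. Its gradient is bounded by $|z|$ and is 1-Lipschitz. We use the standard inequalities for smooth strongly convex functions,
$$\max\Big\{\tfrac\alpha2|y-x|^2,\ \tfrac12|\nabla U(y)-\nabla U(x)|^2\Big\}\le U(y)-U(x)-\nabla U(x)\cdot(y-x)\le\tfrac12|y-x|^2.$$
The lower bound with $x=X_t$ and $y=X_t+z$ gives
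$$z\cdot\nabla U(X_t)\le H(X_t)-\tfrac\alpha4|z|^2-\tfrac14|\nabla H(X_t)|^2.\tag{10}$$
Next take $x=X_{s(t)}+Z_{s(t)}$. The upper bound at $y=X_{s(t)}+z$ and the lower bound at $y=X_{s(t)}$ give
$$z\cdot\nabla U(X_{s(t)}+Z_{s(t)})\ge H(X_{s(t)})+\tfrac12|G_t|^2-\tfrac12|Z_{s(t)}-z|^2.\tag{11}$$

**Step 4: increments of $H$.** We claim that
$$\mathbb E\int_I\big(H(X_t)-H(X_{s(t)})\big)dt\le\tfrac14\,\mathbb E\int_I|\nabla H(X_t)|^2dt+C\eta.\tag{12}$$
Condition on the past at time $t_0$, which fixes $H$ and $x=X_{t_0}$. The process $X$ is then no longer stationary, so we compare it with a stationary process centered at $x$.

Let $P$ be the conditional law of $X$ on $I'\subset[t_0+\delta,t_0+3\delta]$. For $dY=-(Y-x)dt+\sqrt2\,dB$, let $Q$ be the stationary law on $I'$, and let $Q_x$ be the law on $I'$ when $Y_{t_0}=x$. Comparing Gaussian densities at the left end of $I'$ gives $dQ_x/dQ\le(1-e^{-2\delta})^{-d/2}$. Girsanov's formula for $\mathrm{KL}(P\|Q_x)$ then gives
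$$\mathbb E\,\mathrm{KL}(P\|Q)\le Cd+\tfrac14\,\mathbb E\int_{t_0}^{t_0+3\delta}\big|\nabla U(X_t)-(X_t-X_{t_0})\big|^2dt\le Cd.$$
Here we used $\int|\nabla U|^2d\rho=\int\Delta U\,d\rho\le d$, and $\mathbb E|X_t-X_s|^2\le Cd|t-s|$ for $|t-s|\le1$.

Apply the entropy inequality $\mathbb E_PF\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^F$ to the exponent in Lemma 8, with $f=H$ and $\lambda=1/(384r^2)$. It bounds the left side of (12) by
$$\tfrac1{12}\,\mathbb E\int_{I'}|\nabla H(X_t)|^2dt+Cr^2(d+m).$$
Finally, $|\nabla H(X_{t-r})|^2\le2|\nabla H(X_t)|^2+2|X_t-X_{t-r}|^2$. So the expected integral over $I'$ is at most three times that over $I$, plus $Cr^2d$. This proves (12).

**Step 5: recursion.** Expanding the squares around $z$ gives
$$|Z_{(n+1)\delta}|^2-|Z_{n\delta}|^2\le2\int_Iz\cdot\dot Z_t\,dt+|Z_{(n+1)\delta}-z|^2.$$
The term $z\cdot\xi(t)$ is centered for $t\in I$. By (10)–(12),
$$u_{n+1}\le u_n-\tfrac{\alpha\delta}2\mathbb E|z|^2-g_n+(1+\delta)R+C\eta.$$
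Use $\mathbb E|z|^2\ge u_n/2-R$, then (9) and $12\delta\le1/8$, to get
$$u_{n+1}\le(1-\alpha\delta/4)u_n-g_n+\tfrac18(g_{n-2}+g_{n-1}+g_n)+C\eta.$$
Hence $\Phi_n=u_n+g_{n-1}/2+g_{n-2}/4$ satisfies $\Phi_{n+1}\le(1-\alpha\delta/4)\Phi_n+C\eta$.

On $[0,2\delta]$, the bound $|G_t|\le|Z_{s(t)}|$ and (8) give $\mathbb E|Z_u|^2\le C(u_0+\eta)$ for all times $u$ of the kind allowed in Step 2. So $\Phi_2\le C(u_0+\eta)$. For $t\in I$, (9) gives $\mathbb E|Z_t|^2\le C(\Phi_n+\Phi_{n+1}+\eta)$. Therefore
$$\mathbb E|Z_t|^2\le Ce^{-c\alpha t}u_0+C\eta/\alpha\qquad\text{for all }t\ge0.$$
The term $r^2m$ is at most $3r$ in case (i) and is zero in case (ii). Undoing the scaling proves the theorem. ∎

## E Proof of Theorem 4

**Lemma 9.** *For exact gradients and $\tau_l=\min(l,\tau)$, every limit point of $\mathbb E\hat\phi_L-\bar\phi$ as $L\to\infty$ equals*
$$(\tau+\tfrac12)h\,\Gamma(\phi)+O\big((\tau h)^{3/2}\big),\qquad\Gamma(\phi)=\int\nabla^2\psi:\nabla^2U\,d\rho.$$
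*If $\phi$ is linear, then $\Gamma(\phi)=-\frac12\operatorname{Cov}_\rho(\phi,\Delta U)$.*

*Proof.* Let $l\ge2\tau$ and $\theta=\theta_{l-\tau}$. Then
$$\theta_l-\theta=\sqrt{2\tau h}\,\zeta-\tau h\nabla U(\theta)+O_2\big((\tau h)^{3/2}\big),$$
where $\zeta$ is standard normal and independent of $\theta$. By Taylor's formula,
$$\mathbb E\big[\nabla\psi(\theta_l)\cdot(\nabla U(\theta_l)-\nabla U(\theta))\big]=\tau h\,\mathbb EF_1(\theta)+O\big((\tau h)^{3/2}\big),$$
and the remainder in (7) has mean $h^2\mathbb EF_2(\theta_l)+O(h^2\sqrt{\tau h})$. Here
$$F_1=\nabla\psi\cdot\mathcal L\nabla U+2\nabla^2\psi:\nabla^2U,\qquad F_2=\tfrac12\nabla U^\top\nabla^2\psi\,\nabla U-\nabla U\cdot\nabla\Delta\psi+\tfrac12\Delta^2\psi.$$
Integration by parts gives $\int F_1d\rho=\Gamma$ and $\int F_2d\rho=\Gamma/2$. The gradients of $F_1,F_2$ grow at most quadratically. By Theorem 3 and the fourth moment bound, their expectations are within $O(\sqrt{\tau h})$ of these integrals for large $l$. Summing (7) proves the first claim.

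Since $\mathcal L\nabla U=\nabla(\Delta U-\frac12|\nabla U|^2)$,
$$\Gamma=-\int\nabla\psi\cdot\mathcal L\nabla U\,d\rho=\operatorname{Cov}_\rho\big(\phi,\tfrac12|\nabla U|^2-\Delta U\big).$$
For linear $\phi$ we have $\operatorname{Cov}_\rho(\phi,|\nabla U|^2-\Delta U)=\int\nabla\phi\cdot\nabla U\,d\rho=0$, which gives the second claim. ∎

*Proof of Theorem 4.* Let $a=\sqrt{2\alpha}$ and $b=\sqrt{\beta/2}$, so that $a\le b$. For $\omega\ge1$ and $0<\epsilon\le1/4$, define on $\mathbb R^2$
$$U(x,y)=\frac{p^2+q^2}2+\frac\epsilon{\omega^2}\sin p\cos\omega q,\qquad p=ax,\quad q=by.$$
Its Hessian in $(p,q)$ lies between $\frac12I$ and $\frac32I$, so Assumptions 1 and 2 hold with $\phi=x$.

In dimension $d$, use $\lfloor d/2\rfloor$ copies of this target, with one extra Gaussian coordinate of curvature $\alpha$ if $d$ is odd. Start at $0$. The distance $\mathcal W_2$ is at least the distance between the means. All estimates below are made in two dimensions, so $r_0$ does not depend on $d$.

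(a) The functional $M$ is a seminorm. Bochner's identity gives
$$\operatorname{Var}_\rho\phi=\int(\mathcal L\psi)^2d\rho=\int\big(\|\nabla^2\psi\|_F^2+\nabla\psi^\top\nabla^2U\,\nabla\psi\big)d\rho\ge M(\phi)^2/\beta.\tag{13}$$
Take $\epsilon=1/4$ and $\omega=16$. The Poisson solution for the test function $\partial_xU$ is $x$, up to a constant. Hence
$$M(\partial_xU)\ge\int|\partial_{xy}U|\,d\rho=\frac{ab\epsilon}\omega\int|\cos p\,\sin\omega q|\,d\rho\ge\frac{ab\epsilon}{8\omega}.$$
For the last step, the density of $(p,q)$ is at least $e^{-1/2}$ times the standard Gaussian density. Under the latter, $\mathbb E\cos^2p\ge1/2$ and $\mathbb E\sin^2\omega q\ge0.43$.

Since $|\partial_xU-a^2x|\le a\epsilon/\omega^2$, (13) gives
$$a^2M(x)\ge\frac{ab\epsilon}\omega\Big(\frac18-\frac{\sqrt2}\omega\Big).$$
Thus $M(x)\ge c\sqrt{\beta/\alpha}$. Apply rule (4) to the first copy and let $L\to\infty$ in Theorem 1. The term $O(\tau h)$ is absorbed when $r_0$ is small.

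(b) Take $\omega=1$. Lemma 9 gives
$$\Gamma(x)=\frac{\epsilon(a^2+b^2)}{2a}\operatorname{Cov}_\rho(p,\sin p\cos q).$$
The covariance depends only on $\epsilon$ and tends to $1/e$ as $\epsilon\to0$. So a small absolute constant $\epsilon$ gives $\Gamma(x)\ge c\beta/\sqrt\alpha$. For small $r_0$, the mean of each of the $\lfloor d/2\rfloor$ identically distributed copies is displaced by at least $c\beta\tau h/\sqrt\alpha$ along a common subsequence. ∎

## F Proof of Theorem 5

A *job* is the period during which a worker holds one iterate. Call a job *lost* if it is discarded or is still pending at time $L$. Each increment $N_{i+1}-N_i$ occurs during a job of each of the $W-1$ workers that do not supply update $i$. Therefore
$$\sum_{l<L}(N_l-N_{l-\tau_l})=(W-1)N_L-\sum_{\text{lost jobs}}(N_{\rm end}-N_{\rm start}).\tag{14}$$

**Part (a).** All $W$ initial jobs are applied within the first $\tau+1$ steps, so $W\le\tau+1$. Only the final jobs are lost, and each contributes $O_2(\sqrt{\tau h})$. The term $(W-1)N_L/L$ is centered and $O_2(\tau h/\sqrt T)$. Now (6) gives (3).

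**Part (b), upper bound.** For $W>\tau$ use Theorem 1. Suppose $W\le\tau$. The event that a given worker holds an iterate older than $\tau$ during step $i$ is $\mathcal F_i$-measurable. Such steps contribute mean zero to (14), so each lost job may be cut off after $\tau+1$ steps.

Divide the steps into blocks of length $\tau+1$. A discarded job lasts at least $\tau+1$ steps, so each worker starts at most one lost job per block. If the block starts at $j$, the truncated job contributes at most the oscillation of $N$ on $[j,j+2\tau+2]$. By Lemma 6, this oscillation has mean at most $C\sqrt{\tau h}\,\mathbb E|v(\theta_j)|+O(\tau h)$.

Sum over the $W$ workers and the at most $2L/\tau$ blocks. By (5), (6) and (14), the bias is at most $CW\sqrt{h/\tau}\,M(\phi)+O(1/T+\tau h)$.

**Part (b), lower bound.** Put $k=\min(W-1,\lceil\tau/2\rceil)$ and $n=\tau-k+1\ge\tau/2$. Choose one fast worker and $k$ slow workers. All other workers report only when overdue, so they have no effect. Use cycles of $2\tau+2$ steps. At the start $j$ of a cycle, the chosen workers all hold $\theta_j$.

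1. The fast worker supplies $n$ updates.
2. On the event $\mathcal A=\{v(\theta_j)\cdot(\theta_{j+n}-\theta_j)>0\}$, the slow workers report in turn, with staleness $n,\dots,\tau$. Otherwise they wait.
3. The fast worker supplies all remaining updates of the cycle.
4. The slow workers, now all overdue, report and receive the current iterate.

The fast worker has nonzero staleness only once, on $\mathcal A$, where it equals $k\le\tau$. That update contributes $1_{\mathcal A}(N_{j+n+k}-N_{j+n})$, which has mean zero because $\mathcal A\in\mathcal F_{j+n}$. By the martingale property and Lemma 6, the slow workers contribute on average
$$k\,\mathbb E\big[1_{\mathcal A}(N_{j+n}-N_j)\big]=k\Big(\sqrt{nh/\pi}\ \mathbb E|v(\theta_j)|+O(\tau h)\Big).$$
Divide by the cycle length and average using (5). An incomplete last cycle contributes $O(1/T)$. Since $k\ge\min(W,\tau)/2$, (6) gives the lower bound. ∎
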